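# MULTISTAGE LOT SCHEDULING ON A SHARED MACHINE VIA RANDOMIZED ROUNDING

Claude

*Autonomous unpublished manuscript*

Known guarantees for capacitated multistage lot sizing constrain only the average use of a resource, and the resulting plans need not be executable. We study actual schedules, in which all items of an acyclic bill of materials take turns on one machine. Demand is constant, shortages are forbidden, echelon holding costs are nonnegative, and each item has its own sequence-independent setup cost and setup time. We give randomized polynomial-time algorithms that return compactly described cyclic schedules. Their expected cost is at most 10 times the optimum over all dynamic schedules when production is instantaneous, and at most 1600 times that optimum when production rates are finite. Neither factor depends on the network, and the second holds at every load below one. With several machines and instantaneous production we obtain the factor $17k$, provided every path of the network visits at most $k$ machines and never returns to one it has left.

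## 1. INTRODUCTION

This paper concerns a production system in which $n$ items compete for one machine. The items form the node set $N$ of an acyclic network. An arc $(i,j)$ means that a unit of $j$ consumes $a_{ij}>0$ units of $i$. The sinks are the *final products*, and final product $j$ is demanded at a constant rate $d_j>0$. The total requirement rate is $D_j=d_j$ for a final product and $D_i=\sum_j a_{ij}D_j$ for any other item. A unit of $i$ in stock costs $h_i>0$ per unit time. As usual, the echelon costs $e_j=h_j-\sum_i a_{ij}h_i$ are nonnegative.

A *run* of item $i$ begins with a setup of cost $K_i\ge0$ and duration $s_i\ge0$, where $K_i+s_i>0$. Production of any chosen quantity follows at once and takes time $p_i\ge 0$ per unit. Inputs are withdrawn as output appears. Production is *instantaneous* if all $p_i=0$. We write $\rho_i=p_iD_i$ and assume that the *load* $\rho=\sum_i\rho_i$ is less than one.

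A *schedule* consists of initial stocks and a sequence of runs, finitely many in any bounded interval. Each run starts no earlier than the end of the previous one, and no stock may become negative. Let $Z^*$ be the infimum, over all schedules, of the long-run average setup and holding cost, taken as an upper limit. When the network has no arcs, this is the economic lot scheduling problem of Rogers (1958); see Dobson (1987), and Gallego and Shaw (1997) for its complexity.

Without the machine the problem is well understood. Roundy (1986) showed that power-of-two policies are 98% effective on every acyclic network, and Federgruen et al. (1992) allowed submodular ordering costs. For joint replenishment, Segev (2025) gave an approximation scheme against dynamic policies.

In this literature the machine is represented by a constraint on the reorder intervals $T_i$:
$$\sum_{i\in N}\frac{s_i}{T_i}\le 1-\rho. \tag{1}$$
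Jackson et al. (1988) gave heuristics for networks under such constraints. Roundy (1989) obtained a factor of about 1.06 for one constraint and 1.44 for several. Teo and Bertsimas (2001) derived both bounds by randomized rounding and extended them to submodular costs. They motivate the single-constraint model as a relaxation of economic lot scheduling. Gallego and Joneja (1994) study a related planning model with raw materials.

Constraint (1) does not keep two runs apart, and the omission can be arbitrarily expensive. Take two final products with instantaneous production, and let $(K_i,s_i,h_id_i)$ be $(1/M,0,2M)$ and $(0,1,2)$. Minimizing $\sum_i(K_i/T_i+h_id_iT_i/2)$ under (1) gives the value 3. However, product 1 needs stock to last through every setup of product 2. By Proposition 1 below, every schedule costs at least $M/T_2+T_2\ge2\sqrt M$.

The closest earlier guarantee for actual schedules that we know is the 3-approximation of Kenyon and Schabanel (2003) for broadcasting messages of unequal lengths. Their problem is essentially the case with no arcs and instantaneous production, and it exhibits the same blocking effect. We know of no earlier constant-factor guarantee for general networks.

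Two further obstacles arise there. If material waits for a cycle at every stage, the cost grows with the depth of the network. Moreover, with finite rates, the production displaced by a long run must be made up by a machine that may have almost no spare time. Our results are as follows.

1. For instantaneous production, the setting of Teo and Bertsimas, we add a blocking term to the relaxation. We round any feasible point to a schedule whose expected cost is at most 9.92 times its value. Items of similar frequency are processed together in *sweeps* through the network, which removes the dependence on depth.

2. Suppose that production is instantaneous and each item is assigned to one of several machines. If every path visits at most $k$ machines and never returns to one it has left, the factor is $16.4k$.

3. For one machine and finite rates, we give a stronger convex relaxation in the same $n$ variables and round it with a loss of at most 1570, for all networks and all $\rho<1$.

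Solving the relaxations to a small relative error gives the factors in the abstract. We treat additive setup costs and times only.

The cycle of a good schedule may have to contain exponentially many runs. The algorithms therefore output a description of polynomial size, from which a cycle can be listed in time polynomial in the input size and the number of runs. We count drawing a uniform random number, and arithmetic with it, as elementary steps.

Section 2 derives the lower bounds. Section 3 treats instantaneous production, and §4 treats finite rates.

## 2. LOWER BOUNDS FOR DYNAMIC SCHEDULES

Following Roundy (1986), we account for stock by routes. A *route* $r$ is a directed path ending in a final product, and $\Omega$ is the set of routes. The first node of $r$ is its *head* $i(r)$. Deleting the head leaves the route $r^+$, which is empty if $r$ has one node.

Let $D_r$ be the demand rate at the end of $r$ multiplied by the coefficients $a_{ij}$ along $r$, so that $D_i=\sum_{i(r)=i}D_r$. Put
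$$w_r=e_{i(r)}D_r,\qquad \rho_r=p_{i(r)}D_r,$$
and write $w(F)$ and $\rho(F)$ for sums over a set $F$. There may be exponentially many routes. However, one pass through the network computes, for every head, the sum of $D_r$ over the routes contained in a given set of items. Our algorithms need only such sums.

Let $X_i(t)$ be the initial echelon stock of $i$ plus its output in $[0,t]$. The stock of $i$ is $X_i(t)-d_it$ for a final product and $X_i(t)-\sum_ja_{ij}X_j(t)$ otherwise.

**LEMMA 1.** *All stocks are nonnegative if and only if there are nondecreasing functions $c_r$ with*
$$X_i=\sum_{i(r)=i}D_rc_r,\qquad c_r\ge c_{r^+},\qquad\text{where } c_\varnothing(t)=t.$$
*The holding cost rate is then $\sum_rw_rI_r(t)$, where $I_r(t)=c_r(t)-t$.*

**PROOF.** Given such functions, the stock of $i$ is $\sum_{i(r)=i}D_r(c_r-c_{r^+})\ge0$. The cost rate is $\sum_ie_i(X_i-D_it)=\sum_rw_rI_r$.

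For the converse, work upstream from the final products. Fix $i$. The vector $(c_{r^+}(t))_{i(r)=i}$ is nondecreasing and unbounded in $t$, and its $D_r$-weighted sum is at most $X_i(t)$. Fill its jumps with line segments to obtain a continuous monotone curve. Let $(c_r(t))_{i(r)=i}$ be the point of this curve whose weighted sum is $X_i(t)$. □

Thus $c_r(t)$ is the date up to which demand is covered along $r$. It is constant while $i(r)$ is not being produced. Define
$$R(T)=\sum_i s_i^2/T_i .$$

**PROPOSITION 1.** *For every schedule of finite cost there are $T_i\in(0,\infty)$ satisfying (1), and numbers $y_r\ge y_{r^+}\ge 0$, such that the cost is at least $\sum_iK_i/T_i+\sum_rw_ry_r$ and the following hold.*

*(a) Let $i=i(r)$. Then $y_r\ge(1-\rho_i)T_i/2$ if $i$ is a final product, and $y_r\ge T_i/2$ otherwise.*

*(b) Let $L\subseteq N$ and $Q=R(T)+\sum_{j\in L}\rho_j^2T_j$. Every route with head outside $L$ has $y_r\ge Q/2$. Every set $F$ of such routes satisfies*
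$$\sum_{r\in F}\rho_ry_r\ge\frac{\rho(F)\,Q}{2(1-\rho(F))}.$$

**PROOF.** Since the cost is finite and all $h_i>0$, there are horizons $H\to\infty$ at which all stocks are bounded. Let $n_i$ be the number of runs of $i$ begun by time $H$. As $K_i+s_i>0$, we have $n_i=O(H)$. Pass to a subsequence on which $n_i/H\to1/T_i$ and $H^{-1}\int_0^HI_r\to y_r$. Finiteness of $T_i$ will follow from (a). Item $i$ is produced for a total time $\rho_iH+O(1)$, which gives (1). The cost bound and $y_r\ge y_{r^+}$ follow from Lemma 1.

We use two facts. First, if $c_r\ge t_2$ on an interval $(t_1,t_2)$, then $\int_{t_1}^{t_2}I_r\ge(t_2-t_1)^2/2$. The hypothesis holds whenever $i(r)$ is not produced in the interval. By the Cauchy–Schwarz inequality, $m$ disjoint such intervals of total length $\ell$ contribute at least $\ell^2/(2m)$.

Second, let $x=\rho(F)$ and $W=\sum_{r\in F}\rho_rI_r$. Then $W$ is Lipschitz and $W'=\chi-x$, where $\chi\in[0,1]$ is the share of the machine producing for $F$. Integrating $WW'$ gives
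$$(1-x)\int_0^HW\ \ge\ \int_0^H(1-\chi)W-\tfrac12W(0)^2. \tag{2}$$

For (b), apply the first fact to all setups and to the production intervals of the items in $L$. The integral of $I_r$ over these intervals is at least $HQ/2-o(H)$. Since $\chi=0$ on them, (2) gives the bound for $F$.

For (a) with $p_i=0$, the production instants of $i$ cut $[0,H]$ into at most $n_i+1$ intervals, and the first fact gives $y_r\ge T_i/2$.

Now let $p_i>0$, and suppose that $i$ is not final. If $i$ is produced during $[t_1,t_2]$ with $t_1<t_2$, then the head of $r^+$ is not produced in $(t_1,t_2)$. Hence $c_r(t_1)\ge c_{r^+}(t_1)\ge t_2$. As $c_r$ has been constant since the previous production of $i$ ended, the first fact applies between consecutive ends of production. Again $y_r\ge T_i/2$.

Finally, let $i$ be final. The gaps between its production intervals have total length $(1-\rho_i)H+O(1)$. Applying (2) to $F=\{r\}$ gives $(1-\rho_i)y_r\ge(1-\rho_i)^2T_i/2$. □

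Inequality (2) is a deterministic form of the work decomposition used in polling theory. See Boxma and Groenendijk (1987) and, for its use on subsets of classes, Bertsimas and Niño-Mora (1999).

## 3. RANDOMIZED ROUNDING AND INSTANTANEOUS PRODUCTION

### 3.1. Sweeps

We construct all schedules with the time axis reversed, so that stock behaves like a queue. After $c_r(t)$ is replaced by $-c_r(-t)$, Lemma 1 asks for nondecreasing functions with
$$c_r(t)\le c_{r^+}(t)\le t, \tag{3}$$
and now $I_r(t)=t-c_r(t)$. A reversed run is called a *job*; it consists of production followed by a setup. A cyclic solution of (3) on the whole line, read backward, is a cyclic schedule with the same cost.

Fix an integer $\beta\ge2$. Suppose that each route has a *period* $P_r\ge P_{r^+}$, and that all ratios of periods are powers of $\beta$. Routes with the same period $P$ form a *class*. Put $\delta_P=2P/(\beta-1)$. Each class generates a *stream* of jobs as follows.

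- Cut the time axis into windows $[g,g+P]$. The phase of the windows is uniform, and the phases of different classes are independent.
- Each window contains the same list of jobs, called a *sweep*. The list has one job, or several consecutive jobs, for each item that heads a route of the class. Item $j$ precedes item $i$ whenever there is a path from $i$ to $j$.
- Divide the window into consecutive slots, one per job, with lengths proportional to the setup times. A job is *released* at the left end of its slot. If all the setup times vanish, release all the jobs at $g$.
- The *target* of the sweep is $g-\delta_P$.

Jobs are ordered by release time, with ties within a stream resolved by the order of the sweeps and the list. Ties between streams have probability zero. Let $f_i$ be the number of jobs of item $i$ per unit time. Let $u_C$ be the setup time that stream $C$ releases per unit time, and put $u=\sum_Cu_C=\sum_if_is_i$. We need three properties.

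**(S1)** *For every time $v$, some sweep of period $P$ is released entirely before $v$ and has target at least $v-\beta\delta_P$.* Indeed, some window has $v-2P\le g<v-P$, and $2P+\delta_P=\beta\delta_P$.

**(S2)** *If $r^+\ne\varnothing$, every job for $r$ is preceded by all the jobs for $r^+$ in some sweep whose target is at least as large.* If the two routes share a class, this follows from the order of the list. Otherwise $\beta\delta_{P_{r^+}}\le\delta_{P_r}$, and we apply (S1) at the start of the job's window.

**(S3)** *Let job $J$ of stream $C$ be released at $v$, and let $z\ge0$. The earlier jobs of $C$ released in $[v-z,v]$ have total setup time at most $u_Cz$. Any other stream $C'$ releases expected setup time $u_{C'}z$ in that interval.* The first claim holds because the slots of those jobs lie in $[v-z,v]$. The second follows from independence.

**LEMMA 2.** *If production is instantaneous and $u\le1$, the streams yield a cyclic schedule with run frequencies $f_i$ in which the expected time average of $I_r$ is at most*
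$$\frac12\sum_if_is_i^2+\frac{2\beta}{\beta-1}P_r .$$

**PROOF.** Let $\tau(v)$ be a right-continuous function that grows at rate $1-u$ and jumps by $s_i$ at each release of a job of item $i$. Execute the jobs released at $v$, in order, during $[\tau(v-),\tau(v)]$. Leave the machine idle at all other times. A job with target $v'$ raises $c_r$ to $\tau(v')$ for the routes of its class that its item heads.

Targets precede releases, so $c_r(t)\le t$, and (S2) gives the rest of (3). If $P^*$ is the largest period, then $\tau(v+P^*)=\tau(v)+P^*$. Hence the schedule is cyclic and has frequencies $f_i$.

Put $z=\beta\delta_{P_r}$. By (S1), $c_r\ge\tau(v-z)$ throughout $[\tau(v-),\tau(v)]$. Idle time has constant density $1-u$ with respect to $v$. At an idle moment $I_r\le\tau(v)-\tau(v-z)$, which has expectation $z$.

During a job $J$ released at $v$, the value of $I_r$ is at most the sum of three terms: the time since $J$ began, the idle time $(1-u)z$, and the setup time of the earlier jobs released in $[v-z,v]$. By (S3), the last two terms have expected sum at most $z$. The first integrates to $s_i^2/2$ over a job of item $i$. Averaging over a cycle proves the bound. □

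### 3.2. One Machine: A 10-Approximation Algorithm

Let all $p_i=0$ and put $T_r=\max_{i\in r}T_i$. By Proposition 1, the following convex program is a lower bound on $Z^*$:
$$(P_I)\qquad \min\ \sum_i\frac{K_i}{T_i}+\frac12\sum_rw_r\max\{T_r,R(T)\}\quad\text{s.t.}\quad\sum_i\frac{s_i}{T_i}\le1,\quad T>0 .$$

Values and subgradients are obtained by sorting the $T_i$ and computing route sums. Since $h_i>0$ and $K_i+s_i>0$, the optimum lies in a box of polynomial bit size inside the positive orthant. The ellipsoid method therefore finds a feasible point within any fixed relative error in polynomial time. The same applies to the two relaxations introduced later.

Steps 2 and 3 below are the rounding and rescaling of Teo and Bertsimas (2001, §3.1), which build on Roundy (1989), carried out in base 5.

**ALGORITHM A.**

1. Take a feasible solution $T$ of $(P_I)$. Let $\mu$ be the probability vector proportional to $(s_i/T_i)$, or any probability vector if all $s_i=0$.
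2. Draw $U$ uniformly from $[0,1)$. Round each $T_i$ up to a number $\theta_iT_i$ in $\{5^{m+U}:m\in\mathbb Z\}$.
3. Put $\alpha=\sum_j\mu_j/\theta_j$, $P_i=\frac54\alpha\theta_iT_i$, and $P_r=\max_{i\in r}P_i$.
4. Form the streams with $\beta=5$ and one job per item in each sweep. Return the schedule of Lemma 2.

**THEOREM 1.** *Suppose that production is instantaneous, and let $T$ be feasible for $(P_I)$ with value $G(T)$. Algorithm A returns a feasible cyclic schedule of expected cost at most $9.92\,G(T)$.*

**PROOF.** Item $i$ appears only in classes of period at least $P_i$. Hence
$$f_i\le\frac{5}{4P_i}=\frac1{\alpha\theta_iT_i}.$$
By the choice of $\alpha$, we get $u\le\sum_is_i/T_i\le1$, so Lemma 2 applies.

Each $\log_5\theta_i$ is uniform on $[0,1)$. The difference $\log_5(\theta_i/\theta_j)$ is constant modulo 1 and has mean zero. So for some $z\in[0,1]$ it equals $-z$ with probability $1-z$ and $1-z$ with probability $z$. It follows that
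$$E\Big(\frac{\theta_i}{\theta_j}\Big)\le\max_z\,5^{-z}(1+4z)=\frac{4\cdot5^{1/4}}{e\ln5}=:\kappa<1.368 .$$

Jensen's inequality gives $1/\alpha\le\sum_j\mu_j\theta_j$, and thus $E(f_i)\le\kappa/T_i$. Also $E(P_i)\le\frac54\kappa T_i$. The rounding preserves the order of the intervals, so $E(P_r)\le\frac54\kappa T_r$. By Lemma 2, the expected average of $I_r$ is at most
$$\frac\kappa2R(T)+\frac{25}{8}\kappa T_r\ \le\ \frac{29}{4}\kappa\cdot\frac12\max\{T_r,R(T)\}.$$
The expected setup cost is at most $\kappa\sum_iK_i/T_i$, and $29\kappa/4<9.92$. □

### 3.3. Several Machines

Suppose now that each item is assigned to one machine, and that runs on different machines may overlap. Let $R_i(T)$ be the sum of $s_j^2/T_j$ over the items $j$ on the machine of $i$. Consider
$$(P_M)\qquad\min\ \sum_i\frac{K_i}{T_i}+\frac12\sum_rw_r\max_{i\in r}\max\{T_i,R_i(T)\},$$
subject to $\sum_js_j/T_j\le1$ on every machine.

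For instantaneous production this is again a lower bound. The first fact in the proof of Proposition 1 applies between the production instants of $i(r)$, and also during the setups on the machine of $i(r)$.

**ALGORITHM B.**

1. Take a feasible solution $T$ of $(P_M)$, and draw $U$ uniformly from $[0,1)$.
2. Round each $\frac43T_i$ up to a number $P_i$ in $\{4^{m+U}:m\in\mathbb Z\}$.
3. On each machine independently, apply Lemma 2 with $\beta=4$ and one job per item in each sweep. In place of routes use the directed paths $\omega$ within that machine's items, with $P_\omega=\max_{i\in\omega}P_i$. Shift the result by an independent time, uniform over the largest period. This gives functions $c_\omega$.
4. A route lying on one machine keeps its function. Write any other route as $r=(\omega,r')$, where $\omega$ is its maximal initial part on one machine, and set $c_r=c_{r'}\circ c_\omega$.

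**THEOREM 2.** *Suppose that production is instantaneous, that every route visits at most $k$ machines, and that no route returns to a machine it has left. If $T$ is feasible for $(P_M)$ with value $G(T)$, Algorithm B returns a feasible cyclic schedule of expected cost at most $16.4\,k\,G(T)$.*

**PROOF.** Section 3.1 uses only that the family of paths is closed under deleting the head. Also $f_i\le4/(3P_i)\le1/T_i$, so $u\le1$ on every machine. Step 3 is therefore valid, and the setup cost does not increase.

The function $c_r$ changes only at jobs of its head. It satisfies (3) because $c_\omega\le c_{\omega^+}\le t$ and $c_{r'}$ is nondecreasing. Moreover,
$$I_r(t)=\big(t-c_\omega(t)\big)+I_{r'}\big(c_\omega(t)\big).$$
Given $U$, the process $I_{r'}$ is stationary. It is independent of $c_\omega$, since $r'$ avoids the machine of $\omega$. Hence the bounds of Lemma 2 add over the at most $k$ parts of $r$.

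As $E(P_i)=4T_i/\ln4$, a part with head $i$ contributes at most $\frac12R_i(T)+\frac{32}{3\ln4}T_r$. The theorem follows from $1+64/(3\ln4)<16.4$. □

## 4. FINITE PRODUCTION RATES

We return to one machine and allow any $\rho<1$. In reversed time, a long job leaves a backlog of production that may drain very slowly. A good schedule moves this backlog to routes on which an hour of machine work is cheap to store. We first build this effect into the relaxation.

### 4.1. A Stronger Relaxation

Call a final product *dominant* if its load exceeds $1/2$. There is at most one. If it exists, we name it item $0$ and denote its one-node route by $r_0$. All other routes are *regular*. If there is no dominant product, read $T_0=0$ and ignore all references to $r_0$. Define
$$\hat T_{r_0}=(1-\rho_0)T_0,\qquad \hat T_r=\max\Big\{\frac{T_0}2,\ \max_{i\in r,\,i\ne0}T_i\Big\}\quad(r\text{ regular}).$$
Note that $\hat T_r\ge\hat T_{r^+}$.

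Let $q_j=\rho_jT_j$, the mean production time of a run of $j$. For $0\le x\le\rho$, put
$$\psi(x)=\max_{L\subseteq N\setminus\{0\}}\frac{R(T)+\sum_{j\in L}\rho_jq_j}{1-x+\sum_{j\in L}\rho_j},\qquad\Psi(x)=x\psi(x).$$
The function $\psi$ is nondecreasing in $x$ and convex in $T$, and $\Psi$ is convex in $x$. Clearing denominators shows that $L=\{j\ne0:q_j>\psi(x)\}$ attains the maximum. Hence $\psi$ can be computed by sorting, and
$$R(T)+\sum_{j\ne0}\rho_j\big(q_j-\psi(x)\big)^+=(1-x)\psi(x). \tag{4}$$

We use the decomposition of Sidney (1975) twice, in the following form.

**LEMMA 3.** *Let $\mathcal F$ be a family of subsets of $\Omega$ that contains $\varnothing$ and $\Omega$ and is closed under union and intersection. There are sets $F_0\subset\dots\subset F_m=\Omega$ in $\mathcal F$ with $0=\rho(F_0)<\dots<\rho(F_m)$, and numbers $\pi_1>\dots>\pi_m\ge\pi_{m+1}=0$, such that*
$$\Phi(z)=\sum_{r\in F_0}w_rz_r+\sum_{l=1}^m(\pi_l-\pi_{l+1})\sum_{r\in F_l}\rho_rz_r$$
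*has the following properties.*

*(a) If $z$ is constant on each layer $F_l\setminus F_{l-1}$, then $\Phi(z)=\sum_rw_rz_r$.*

*(b) If $z\ge0$ and all sets $\{r:z_r\le\theta\}$ belong to $\mathcal F$, then $\Phi(z)\le\sum_rw_rz_r$.*

**PROOF.** For a price $\pi\ge0$, the maximizers of $w(F)-\pi\rho(F)$ over $\mathcal F$ are closed under union. The largest maximizer has load zero for large $\pi$, grows as $\pi$ falls, and equals $\Omega$ at $\pi=0$. Let it change from $F_{l-1}$ to $F_l$ at the price $\pi_l$. Both sets are optimal there, so $w-\pi_l\rho$ sums to zero over layer $l$. The layer has positive load, since otherwise $F_l$ would also be optimal at slightly higher prices.

Summation by parts shows that layer $l$ contributes $\pi_l\sum\rho_rz_r$ to $\Phi(z)$. This gives (a).

For $F\in\mathcal F$, the set $F_{l-1}\cup(F\cap F_l)$ is in $\mathcal F$. Hence $w-\pi_l\rho$ has a nonpositive sum over the part of the layer inside $F$, and a nonnegative sum over the part outside $F$. Taking $F=\{r:z_r\le\theta\}$ and integrating over $\theta\ge0$ gives (b). □

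First apply the lemma to the family of sets that contain $r^+$ (when nonempty) whenever they contain $r$. This decomposition can be computed without listing routes. Define recursively
$$\gamma_j(\pi)=e_j-\pi p_j+\sum_ia_{ij}\,\gamma_i(\pi)^+ .$$
The routes form a forest in which $r^+$ is the parent of $r$, and the best subtree rooted at $r$ has value $D_r\gamma_{i(r)}(\pi)$. So the largest maximizer consists of the routes all of whose items have $\gamma_j(\pi)\ge0$.

Each $\gamma_j$ is continuous and nonincreasing. All of them are linear between the at most $n$ prices at which one changes sign. These prices, which are indices in the sense of Klimov (1974), are found one at a time by lowering $\pi$.

Write $x_l=\rho(F_l)$, and set
$$b_r=\psi(0)\quad(r\in F_0),\qquad b_r=\frac{\Psi(x_l)-\Psi(x_{l-1})}{x_l-x_{l-1}}\quad(r\in F_l\setminus F_{l-1}).$$
By convexity, $b_r$ is nondecreasing in the layer. Filling a load $x$ with the lowest layers first gives the piecewise linear interpolant of $\Psi$, which lies above $\Psi$. Therefore
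$$b_r\ge b_{r^+},\qquad b_r\ge\psi(0),\qquad\sum_{r\in F}\rho_rb_r\ge\Psi(\rho(F))\ \text{ for every }F\subseteq\Omega. \tag{5}$$

By Lemma 3(a),
$$\sum_rw_rb_r=w(F_0)\psi(0)+\sum_l(\pi_l-\pi_{l+1})\Psi(x_l). \tag{6}$$
This is convex in $T$, since the decomposition does not depend on $T$. Our relaxation is
$$(P_F)\qquad Z_F=\min\ \sum_i\frac{K_i}{T_i}+\frac18\sum_rw_r(\hat T_r+2b_r)\quad\text{s.t. (1)},\quad T>0.$$

**PROPOSITION 2.** $Z_F\le Z^*$.

**PROOF.** Take $T$ and $y$ from Proposition 1. Part (a) and monotonicity give $y_r\ge T_i/4$ for every $i\in r$ other than $0$. They also give $y_{r_0}\ge\hat T_{r_0}/2$. Part (b) with $L=\{0\}$ gives $y_r\ge\rho_0^2T_0/2\ge T_0/8$ for regular $r$. Thus $\hat T_r\le4y_r$ for all $r$.

Let $F\subseteq\Omega$ have load $x$, and let $L=\{j\ne0:q_j>\psi(x)\}$. A route with head $j\in L$ has $y_r\ge q_j/2\ge\psi(x)/2$ by (a), because $j$ is not dominant. The other routes of $F$ have a load $x'\ge x-\sum_{j\in L}\rho_j$. By (b), they contribute at least $x'\psi(x)/2$ to $\sum_{r\in F}\rho_ry_r$. Hence
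$$\sum_{r\in F}\rho_ry_r\ge\Psi(x)/2 .$$
The same two cases, with $x=0$ and the first claim of (b), show that $y_r\ge\psi(0)/2$ for every route.

By (6) and Lemma 3(b), $\sum_rw_rb_r\le2\Phi(y)\le2\sum_rw_ry_r$. So the objective at $T$ is at most $\sum_iK_i/T_i+\sum_rw_ry_r$. □

### 4.2. The Rounding Algorithm

We lengthen the period of each route according to the backlog $b_r$ it is expected to carry. The machine can then favor short periods over long ones. Such a priority order also respects the bill of materials.

**ALGORITHM C.**

1. Take a feasible solution $T$ of $(P_F)$, and draw $U$ uniformly from $[0,1)$. On the grid $\{2^{m+U}:m\in\mathbb Z\}$, round $8\max\{\hat T_r,2b_r\}$ up to $P_r$, and round $4T_0$ up to $\Delta$. Put $\Delta=0$ if no product is dominant.
2. Form the streams of the regular routes with $\beta=2$. A sweep raises each $c_r$ of its class from the previous target to its own target. Split the production of item $i$ in a sweep into the fewest identical jobs with production time at most $4q_i$. Use one job if $p_i=0$.
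3. Give $r_0$ its own class and stream, with windows $[g,g+\Delta]$ of independent uniform phase. Each window has one job, released at $g+(1-\rho_0)\Delta$, which raises $c_{r_0}$ from $g$ to $g+\Delta$.
4. Order the classes by $P_r$, placing $\{r_0\}$ first in case of a tie. Apply Lemma 3 to the initial segments of this order, obtaining $G_0\subset G_1\subset\cdots$. The *blocks* are $B_0=G_0$ and $B_l=G_l\setminus G_{l-1}$.
5. Whenever the machine is free and jobs are waiting, start the earliest waiting job of the lowest-numbered block that has one. Jobs are never interrupted.

For regular $r$, the period $P_r$ is a maximum of numbers attached to the items of $r$. So there are at most $n+1$ classes, and their data are route sums of the kind described in §2. The stream of $r_0$ satisfies (S3). By construction,
$$P_r\ge16b_r,\qquad\Delta\le P_r\ \ (r\text{ regular}),\qquad(1-\rho_0)\Delta\le P_{r_0}. \tag{7}$$

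The next lemma controls bursts of setups. Its proof adapts the second-moment argument of Kingman (1962).

**LEMMA 4.** *Let $S(t,z)$ be the setup time released in $[t-z,t]$. For $\lambda>u$, the function $V(t)=\sup_{z\ge0}\,(S(t,z)-\lambda z)$ satisfies*
$$E\,V(t)\le\frac{\sum_if_is_i^2}{2(\lambda-u)} .$$

**PROOF.** The mean $\bar V=E\,V(t)$ does not depend on $t$. The function $V$ is bounded and periodic. It falls at rate $\lambda$ while positive, and jumps by $s_J$ when a job $J$ is released. Let $V_J$ be its value just before $J$ is added. Since $V^2$ has no net change over a cycle of length $P^*$,
$$2\lambda\int_0^{P^*}V=\sum_J(2s_JV_J+s_J^2).$$

Let $J$ belong to stream $C$. By (S3), $V_J$ is at most the supremum obtained on replacing the contribution of $C$ by $u_Cz$. By independence, this new supremum has the same law at the release of $J$ as at a fixed time. At a fixed time, $u_Cz$ is the mean contribution of $C$, so Jensen's inequality over the phase of $C$ gives $E\,V_J\le\bar V$. Hence $2\lambda\bar V\le2u\bar V+\sum_if_is_i^2$. □

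**THEOREM 3.** *Let $\rho<1$, and let $T$ be feasible for $(P_F)$ with value $G(T)$. Algorithm C returns a feasible cyclic schedule of expected cost at most $1570\,G(T)$.*

**PROOF.** Fix $U$ until the last step. A bar denotes a time average followed by expectation over the phases.

*Step 1: Feasibility.* An item $i\ne0$ appears only in classes of period at least $8T_i$. One job in each such class accounts for a frequency of at most $1/(4T_i)$. Splitting adds at most $\rho_i/(4q_i)=1/(4T_i)$ if $p_i>0$, and nothing otherwise. Also $f_0\le1/(4T_0)$. Hence
$$f_i\le\frac1{2T_i},\qquad u\le\frac{1-\rho}2,\qquad\sum_if_is_i^2\le\frac{R(T)}2. \tag{8}$$
The releases are periodic and $\rho+u<1$. So the queue has a periodic regime in which the machine is idle for part of each cycle, and we use this regime.

Since $P_{r^+}\le P_r$, the block of $r^+$ is numbered no higher than that of $r$. When a job for $r$ starts, all earlier jobs for $r^+$ are therefore complete. If $r^+$ is regular, (S2) gives $c_r\le c_{r^+}$. Every regular route has $c_r(t)\le t$, because targets precede releases.

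Let $A_r(t)$ be the value that $c_r$ would have if exactly the jobs released by time $t$ were complete. For the dominant product,
$$t-(1-\rho_0)\Delta\le A_{r_0}(t-)\le A_{r_0}(t)\le t+\Delta. \tag{9}$$
If $r^+=r_0$, a job for $r$ released at $v$ has target at most $v-2P_r\le A_{r_0}(v-)$. Thus $c_r\le c_{r_0}$.

Finally, after $z\le\rho_0\Delta$ units of production, a job of item $0$ has raised $c_{r_0}$ to $g+z/\rho_0$. This is at most $g+(1-\rho_0)\Delta+z$, which is at most the current time. So (3) holds.

*Step 2: The routes of a block have nearly equal stocks.* For regular $r$, let $m_r$ and $M_r$ be the infimum and supremum of $t-A_r(t)$. By (S1), $M_r\le4P_r$. The function $t-A_r(t)$ has period $P_r$ and rises at rate at most one, so $M_r-m_r\le P_r$. Put $m_{r_0}=0$ and $M_{r_0}=(1-\rho_0)\Delta$. By (7), both inequalities hold for $r_0$ as well.

At time $t$, let $v$ be the release time of the earliest released but unfinished job of block $B_l$. Put $v=t$ if there is none. The block is served in order, so $A_r(v-)\le c_r(t)\le A_r(v)$ for $r\in B_l$. For regular $r$ this gives
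$$t-v+m_r\le I_r(t)\le t-v+M_r.$$
If $r_0\in B_l$, then (9) gives $t-v-\Delta\le I_{r_0}(t)\le t-v+M_{r_0}$.

Define the *lag* of the block as $\Lambda_l(t)=t-v$, except that $\Lambda_l(t)=\min\{t-v,\,I_{r_0}(t)\}$ if $r_0\in B_l$. Then $\Lambda_l\le t-v\le\Lambda_l+\Delta$. Together with (7), this yields
$$\Lambda_l+m_r\le I_r\le\Lambda_l+5P_r\qquad(r\in B_l). \tag{10}$$
Write $\Lambda_r$ for the lag of the block containing $r$.

*Step 3: The backlog of an initial segment.* Fix $F=G_l$, and put $x=\rho(F)$ and $\sigma=1-x$. Given $t$, let $t_0$ be the supremum of the times up to $t$ at which the machine is idle or starts a job outside $F$. Put $z=t-t_0$. All jobs of $F$ released before $t_0$ are complete at $t_0$, so $I_r(t_0)\le M_r$ for $r\in F$.

During $[t_0,t]$ the machine works on at most one outside job of positive length, and that job starts at $t_0$. Let $\ell$ be its length, with $\ell=0$ if there is none. For the rest of the interval the machine works on jobs of $F$ released in $[t_0,t]$. It therefore produces for $F$ for a time of at least $(z-\ell-S(t,z))^+$. Consequently,
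$$\sum_{r\in F}\rho_rI_r(t)\le\sum_{r\in F}\rho_rM_r+\min\{xz,\ \ell+S(t,z)-\sigma z\}. \tag{11}$$

Let $\ell'$ be $\ell$ with any production time of item $0$ left out. Put $\Delta_F=0$ if $r_0\in F$ and $\Delta_F=\Delta$ otherwise, so that $\ell\le\ell'+\Delta_F$. Take $V$ from Lemma 4 with $\lambda=9\sigma/16$, and define
$$Y(t)=\Delta_F+\Big(\ell'-\frac{3\sigma}{16}z\Big)^++V(t).$$
Then $\ell+S(t,z)\le Y+3\sigma z/4$.

If $z\le4Y$, the first term of the minimum in (11) is at most $4xY$. If $z>4Y$, the second is at most $Y-\sigma z/4\le xY$. Combining this with (10) and $M_r-m_r\le P_r$, we obtain
$$\sum_{r\in F}\rho_r\Lambda_r(t)\le\sum_{r\in F}\rho_rP_r+4xY(t). \tag{12}$$

For $F=G_0$ we have $\sigma=1$, and no time is spent producing for $F$. Then $z\le\ell+S(t,z)\le Y+3z/4$, so
$$\Lambda_0(t)\le z\le4Y(t). \tag{13}$$

*Step 4: The mean of $Y$.* By (8), $u\le\sigma/2$, so $\lambda-u\ge\sigma/16$. Lemma 4, (8) and (4) give
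$$\bar V\le4R(T)/\sigma\le4\psi(x).$$

Each outside job contributes at most
$$\int_0^\infty\Big(\ell'-\frac{3\sigma}{16}z\Big)^+dz=\frac{8\ell'^2}{3\sigma}$$
to the integral of the middle term of $Y$. For a job of item $i$, write $\ell'=s_i+\xi$. Here $\xi\le4q_i$, and $\xi=0$ if $i=0$. We have $\ell'^2\le9s_i^2+\frac98\xi^2$. By (8), the sum of $\ell'^2$ per unit time is therefore at most
$$\frac92\Big(R(T)+\sum_{r\notin F,\ r\ne r_0}\rho_r\,q_{i(r)}\Big)\le9\sigma\psi(x).$$
The last inequality uses $q_j\le(q_j-\psi(x))^++\psi(x)$, identity (4), and $\rho(\Omega\setminus F)\le\sigma$. So the middle term has time average at most $24\psi(x)$, and
$$\bar Y\le\Delta_F+28\psi(x).$$

By (5) and (7),
$$x\Delta_F\le\sum_{r\in F}\rho_rP_r,\qquad x\psi(x)\le\frac1{16}\sum_{r\in F}\rho_rP_r.$$
Substituting in (12) gives
$$\sum_{r\in G_l}\rho_r\bar\Lambda_r\le(1+4+7)\sum_{r\in G_l}\rho_rP_r\qquad\text{for every }l. \tag{14}$$
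Similarly, (13) gives
$$\bar\Lambda_r\le4\Delta+112\,\psi(0)\le11P_r\qquad(r\in G_0). \tag{15}$$

*Step 5: From loads to costs.* Let $\Phi$ be the functional of Lemma 3 for the decomposition into blocks. The vector $\bar\Lambda$ is constant on blocks, and the sets $\{r:P_r\le\theta\}$ are initial segments of the class order. By (14), (15) and both parts of Lemma 3,
$$\sum_rw_r\bar\Lambda_r=\Phi(\bar\Lambda)\le12\,\Phi(P)\le12\sum_rw_rP_r .$$
By (10), the expected holding cost given $U$ is at most $17\sum_rw_rP_r$.

Rounding up on the random grid multiplies a number by $1/\ln2$ in expectation. Hence $E(P_r)\le8(\hat T_r+2b_r)/\ln2$. With (8), the expected total cost is at most
$$\frac12\sum_i\frac{K_i}{T_i}+\frac{1088}{\ln2}\cdot\frac18\sum_rw_r(\hat T_r+2b_r)\le1570\,G(T).\qquad\square$$

**REMARK.** The analysis never bounds the delay of an individual job. Some jobs may wait far longer than their periods when the load is near one. Only the weighted sums (14) are controlled, and the blocks are chosen so that these sums determine the cost.

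## 5. CONCLUDING REMARKS

The single-resource lot sizing model can underestimate the cost of operating a machine by an unbounded factor. We have shown that a convex program in the same $n$ reorder intervals, with terms added for blocking and congestion, is within an absolute constant of the best dynamic schedule on every acyclic network and at every load below one. As in the work of Teo and Bertsimas, the rounding applies to any feasible point and uses no optimality conditions.

The constants are far from those known for uncapacitated systems. In particular, the constant for finite rates establishes a bounded ratio but is too large to serve as a practical guarantee, and we have not optimized it. Our arguments do not cover joint or sequence-dependent setups, or finite rates on several machines. We also leave open whether the phases can be chosen deterministically in polynomial time, and whether the dependence on $k$ in Theorem 2 can be reduced.

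## REFERENCES

Bertsimas, D., J. Niño-Mora. 1999. Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part I, the single-station case. *Math. Oper. Res.* **24** 306–330.

Boxma, O. J., W. P. Groenendijk. 1987. Pseudo-conservation laws in cyclic-service systems. *J. Appl. Probab.* **24** 949–964.

Dobson, G. 1987. The economic lot-scheduling problem: Achieving feasibility using time-varying lot sizes. *Oper. Res.* **35** 764–771.

Federgruen, A., M. Queyranne, Y. S. Zheng. 1992. Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs. *Math. Oper. Res.* **17** 951–963.

Gallego, G., D. Joneja. 1994. Economic lot scheduling problem with raw material considerations. *Oper. Res.* **42** 92–101.

Gallego, G., D. X. Shaw. 1997. Complexity of the ELSP with general cyclic schedules. *IIE Trans.* **29** 109–113.

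Jackson, P., W. Maxwell, J. Muckstadt. 1988. Determining optimal reorder intervals in capacitated production-distribution systems. *Management Sci.* **34** 938–958.

Kenyon, C., N. Schabanel. 2003. The data broadcast problem with non-uniform transmission times. *Algorithmica* **35** 146–175.

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

Klimov, G. P. 1974. Time-sharing service systems I. *Theory Probab. Appl.* **19** 532–551.

Rogers, J. 1958. A computational approach to the economic lot scheduling problem. *Management Sci.* **4** 264–291.

Roundy, R. O. 1986. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Math. Oper. Res.* **11** 699–727.

Roundy, R. O. 1989. Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems. *Management Sci.* **35** 1433–1442.

Segev, D. 2025. Near-optimal dynamic policies for joint replenishment in continuous/discrete time. arXiv:2506.18491.

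Sidney, J. B. 1975. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Oper. Res.* **23** 283–298.

Teo, C.-P., D. Bertsimas. 2001. Multistage lot sizing problems via randomized rounding. *Oper. Res.* **49** 599–608.
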